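\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PFS}{\mathrm{PFS}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Sharp Limits on Matching the Optimal Static Allocation in Fixed Budget Selection between Two Normal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fixed budget Ranking and Selection between two independent normal designs with unknown, unrestricted variances. Wu and Zhou showed that the OCBA algorithm with a constant initial sample size has only a polynomially small probability of false selection (PFS), and that no variance-driven algorithm beats the optimal static allocation, which knows the variances. We determine how closely that allocation can be matched. An algorithm with budget $T$ has \emph{overhead $w$ at level $\eps$} if, on every instance, its PFS is at most the larger of $\eps$ and the PFS of the optimal static allocation with budget $T-w$. First, we show that bounded overhead at level $0.1$ forces polynomial decay of the worst-case PFS, for every algorithm and every fixed gap and pair of variances. Second, for $\eps\le0.1$ and $L=\log(1/\eps)=o(T)$, the least overhead is of order $1+L/\log(T/L)$, and it is asymptotic to $2L/\log(T/L)$ when this quantity diverges. Four sampling phases attain it. Finally, for fixed $\eps$ and nonrandom first-phase sample sizes, the least overhead is asymptotic to $\sqrt T/2$ with two phases and to $\log T/\log\log T$ with three. Four phases are thus necessary and sufficient for bounded overhead. The lower bounds allow arbitrary use of the sample means and any selection rule.
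\end{abstract}

\section{Introduction}
When competing system designs can only be evaluated by stochastic simulation, one has to decide how many replications each of them receives. This is the problem of Ranking and Selection (R\&S). In its fixed budget formulation the total number $T$ of replications is given, and the aim is a small probability of false selection (PFS). The usual benchmark is the best static allocation for known parameters \cite{glynn}. Algorithms such as Optimal Computing Budget Allocation (OCBA) \cite{chen} take $N_0$ initial replications of each design and then pursue a plug-in version of such an allocation.

Wu and Zhou \cite{wu} found that estimating the variances has a serious effect on this scheme. With a constant $N_0$, the PFS of OCBA decays at most polynomially in $T$. Exponential decay returns if $N_0$ is proportional to $T$. For two normal designs, they also proved that no algorithm driven by variance estimates alone has a smaller PFS than the optimal static allocation, at any budget, and they computed the large deviations (LD) rate of a two-phase algorithm. These results raise three questions. Could a better algorithm avoid polynomial decay while giving up only a few replications? How many replications must be given up to reach a prescribed PFS? How many phases of sampling does this take?

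The closest later work on the first question is by Li and Wan \cite{liwan}. For any number of normal designs with unknown variances, they show that a consistent algorithm has LD rate zero if its fractions converge to the optimal static ones on every instance. Their proof makes one design nearly deterministic, a device that we also use. Their conclusion is qualitative: it gives neither the order of the PFS nor the cost of improving it. In the positive direction, estimated variances are known to suffice to first order when the gap between two designs is small \cite{adusumilli,kato}.

The other two questions have counterparts in estimation. Sequential allocation between two normal populations with unknown variances goes back to \cite{rss}. For estimating a normal mean, Simons \cite{simons} showed that an unknown variance costs a bounded number of observations. Hall \cite{hall} obtained a bounded cost with three stages, in a limit where the variance is fixed and the pilot grows. Zhao \cite{zhao} studied two-population allocation uniformly over the variances, assuming only finite kurtosis. Measured by the variance of the estimated difference, his $M$-stage algorithm gives up roughly $T^{1/M}$ replications with high probability, and his lower bound for general adaptive algorithms is a constant. We know of no earlier result that determines the uniform cost as a function of the target PFS, or that separates three phases from four.

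We answer the three questions for two normal designs. The cost of an algorithm is its \emph{overhead}, the number of replications by which it lags behind the optimal static allocation, uniformly over all instances, down to a PFS of $\eps$ (Definition \ref{def:over}). Write $L=\log(1/\eps)$, and suppose that $\eps\le 0.1$ and $L=o(T)$. Our contributions are the following.

\begin{enumerate}
\item We prove a finite-sample PFS lower bound for all algorithms. It shows that bounded overhead, even at the single level $\eps=0.1$, forces polynomial decay of the worst-case PFS for every fixed gap and pair of variances.
\item We show that the least overhead is of order $1+L/\log(T/L)$, and is asymptotic to $2L/\log(T/L)$ when this diverges. It is attained by a four-phase algorithm whose initial sample size has the same asymptotics.
\item We find the order of the least overhead for every number of phases, when the first-phase sample sizes are nonrandom. For fixed $\eps$, the least overheads with one, two and three phases are asymptotic to
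\[
\frac T2,\qquad \frac{\sqrt T}{2},\qquad \frac{\log T}{\log\log T},
\]
and with four phases the overhead is bounded.
\end{enumerate}

Section \ref{sec2} sets up the problem. Section \ref{sec3} contains the lower bounds and Section \ref{sec4} the matching algorithms. Section \ref{sec5} combines them, and Section \ref{sec6} lists open problems. Proofs not given in the text are in the appendices.

\section{Problem Formulation}\label{sec2}
Let $X_{ir}$ be the $r$th replication of design $i\in\{1,2\}$. Write $\bar X_{i,n}$ and $S^2_{i,n}$ for the sample mean and sample variance of the first $n$ replications.

\begin{assumption}\label{as1}
The $X_{ir}$ are independent and $X_{ir}\sim\N(\mu_i,\sigma_i^2)$. An instance is any choice of $\mu_1\ne\mu_2$ and $\sigma_1,\sigma_2>0$.
\end{assumption}

An \emph{algorithm} takes $T$ replications, $N_i$ of them from design $i$, and then selects a design. Each decision may depend on all earlier observations and on an independent random seed. The PFS is the probability of selecting the design with the smaller mean. An \emph{$M$-phase algorithm} samples in $M$ batches, some of which may be empty. The sample sizes $n_1,n_2$ of its first phase are nonrandom. Those of each later phase are chosen at the start of that phase. We write $M=\infty$ for the class of all algorithms.

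Define the gap, the standardized gap and the optimal static fractions by
\[
\delta:=|\mu_1-\mu_2|,\qquad d:=\frac{\delta}{\sigma_1+\sigma_2},\qquad p:=\frac{\sigma_1}{\sigma_1+\sigma_2},\qquad q:=1-p.
\]
Let $\Phi$ be the standard normal distribution function. Comparing sample means after a static allocation $(a,b)$ gives a PFS of $\Phi(-d\sqrt{J_p(a,b)})$, where $J_p(a,b):=(p^2/a+q^2/b)^{-1}$, with $J_p:=0$ if $ab=0$. The \emph{deficit} of the allocation $(a,T-a)$ is
\begin{equation}\label{eq:D}
D_p(a):=T-J_p(a,T-a)=\frac{(a-pT)^2}{aq^2+(T-a)p^2},\qquad 0\le a\le T.
\end{equation}
It is convex in $a$ and vanishes at $a=pT$. Hence the optimal static allocation has PFS $\Phi(-d\sqrt T)$ if rounding is ignored. This is the lower bound of \cite[Proposition 4.1]{wu}. We write $D:=D_p(N_1)$ for the realized deficit. We will need the inequalities
\begin{equation}\label{eq:over}
a-2pT\le D_p(a)\le a\qquad\text{for } pT\le a\le T.
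\end{equation}
The first holds because the denominator in \eqref{eq:D} is at most $a(q^2+p)\le a$. The second holds because $1/J_p(a,T-a)\le p/T+q^2/(T-a)\le1/(T-a)$.

\begin{definition}\label{def:over}
An algorithm with budget $T$ has \emph{overhead $w\in[0,T)$ at level $\eps$} if
\[
\PFS\le\max\big\{\eps,\ \Phi(-d\sqrt{T-w})\big\}\qquad\text{on every instance.}
\]
The infimum of such $w$ over $M$-phase algorithms is denoted by $W_M=W_M(T,\eps)$.
\end{definition}

The algorithm may depend on $T$ and $\eps$, but not on the instance. Our asymptotic statements refer to the following regime.

\begin{assumption}\label{as2}
The pair $(T,\eps)$ runs through a sequence with $T\to\infty$, $\eps\le1/10$ and $L:=\log(1/\eps)=o(T)$.
\end{assumption}

Three quantities recur throughout:
\begin{equation}\label{eq:AB}
\ell:=\log\frac TL,\qquad A:=\frac{\log T}{\log\log T},\qquad B:=\frac{2L}{\ell}.
\end{equation}
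Under Assumption \ref{as2} we have $\ell\to\infty$. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ eventually lies between two positive absolute constants.

\section{Lower Bounds for Arbitrary Algorithms}\label{sec3}
The lower bounds use only one consequence of overhead $w$ at level $\eps$:
\begin{equation}\label{eq:H}
\PFS\le\eps\ \text{ on every instance with } d\ge d_0,\quad\text{where } \Phi(-d_0\sqrt{T-w})=\eps.
\end{equation}
In words, the algorithm meets the target $\eps$ whenever the optimal static allocation meets it with $w$ fewer replications. Property \eqref{eq:H} remains true if $w$ is increased. For $\eps\le1/10$, the bounds $\Phi(-1)>1/10$ and $\Phi(-z)\le e^{-z^2/2}$ give
\begin{equation}\label{eq:d0}
\frac1T\le d_0^2\le\frac{2L}{T-w}.
\end{equation}

\subsection{Bounded Overhead Forces a Polynomial Rate}

\begin{theorem}\label{thm:poly}
Let Assumption \ref{as1} hold. Suppose that an algorithm satisfies \eqref{eq:H} with $w\le T/2$ and $e^{-T/4}\le\eps\le1/10$. Let $\eta\in(0,1]$, and let $\delta,\sigma_1,\sigma_2>0$ satisfy $\sigma_1/\sigma_2\ge2\eta w/T$. Then there is an instance with gap $\delta$ and standard deviations $\sigma_1,\sigma_2$ on which
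\begin{equation}\label{eq:poly}
\PFS\ge\frac{\eta}{10T}\left(\frac{\eta w\sigma_2}{T\sigma_1}\,e^{-\delta^2/\sigma_1^2}\right)^{(1+3\eta)w}.
\end{equation}
\end{theorem}

For fixed $w,\eta,\delta,\sigma_1,\sigma_2$, the right side of \eqref{eq:poly} is a constant times $T^{-(1+3\eta)w-1}$. For comparison, \cite[Theorem 3.1]{wu} gives a lower bound of order $T^{-(N_0-1)}$ for OCBA on two designs. The overhead therefore plays the role of $N_0$ for an arbitrary algorithm. Only the location of the means and the identity of the better design depend on the algorithm. The location is immaterial if the algorithm is unaffected by a common shift of the data.

The main difficulty is that an algorithm may look at the sample means. It could spend replications on checking a variance only when the selection is already clear, and such replications hardly affect its PFS. We deal with this through a Gaussian martingale for the difference of the means, an idea due to Robbins and Siegmund \cite{rs}.

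Fix $\sigma=(\sigma_1,\sigma_2)$ and $\tau>0$. Let $\Q_\sigma$ be the law of the experiment when $\mu_1=\mu_2=U$ and $U\sim\N(0,\tau^2)$. In this section and in Appendix \ref{appA}, $\E$ refers to $\Q_\sigma$. Let $\F_t$ be generated by the seed and the first $t$ observations. Put $\lambda:=d_0^2/2$, let $G\sim\N(0,1)$, and define
\[
\Psi(z,v;v'):=\tfrac12e^{-\lambda v'}\,\E\, e^{-d_0|z+\sqrt{v'-v}\,G|},\qquad v\le v'.
\]
Let $\phi_v$ be the $\N(0,v)$ density. A direct computation gives
\begin{equation}\label{eq:Psi}
\Psi(0,0;v')=\Phi(-d_0\sqrt{v'}),\qquad \frac{\partial\Psi}{\partial v'}=-\frac{d_0}2e^{-\lambda v'}\phi_{v'-v}(z).
\end{equation}

\begin{lemma}\label{lem:mart}
Let an algorithm satisfy \eqref{eq:H}. There are an adapted process $(Z_t)$ and a nondecreasing predictable process $(V_t)$, with $Z_0=V_0=0$, such that the following hold under $\Q_\sigma$.
\begin{enumerate}
\item[(i)] Given $\F_{t-1}$, the increment $Z_t-Z_{t-1}$ is $\N(0,V_t-V_{t-1})$.
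\item[(ii)] If the first $t$ replications are split as $(a,b)$, then $V_t\le\min\{t,\ J_p(a,b)+(\sigma_1+\sigma_2)^2/\tau^2\}$.
\item[(iii)] $\E\,\Psi(Z_T,V_T;V_T)\le\eps$.
\end{enumerate}
\end{lemma}

Let $\rho\le\rho'\le T$ be stopping times, and let $v'\ge V_{\rho'}$ be $\F_\rho$-measurable. By (i), the process $\Psi(Z_t,V_t;v')$ is a martingale between $\rho$ and $\rho'$. Therefore
\begin{equation}\label{eq:ost}
\E\,\Psi(Z_{\rho'},V_{\rho'};v')=\E\,\Psi(Z_\rho,V_\rho;v').
\end{equation}

\begin{lemma}\label{lem:pilot}
If an algorithm satisfies \eqref{eq:H}, then $w\ge1$. If it always takes at least $n$ replications of a given design, then $w\ge n$.
\end{lemma}

The proof of Theorem \ref{thm:poly} has two steps.
\begin{enumerate}
\item If design 1 is nearly deterministic, a small overhead forces the algorithm to stop sampling it after about $w$ replications, with probability at least of order $1/T$.
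\item A noisy design 1 imitates such a design for that many replications with polynomially small probability. This is the left-tail effect identified in \cite[Lemma 3.3]{wu}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Put $s:=\eta w\sigma_2/T\le\sigma_1/2$, $k:=(1+3\eta)w$ and $v_0:=T-(1+\eta)w\ge0$. We work under $\Q:=\Q_{(s,\sigma_2)}$, for which $pT\le\eta w$. By \eqref{eq:over}, every integer $a\in(k,T]$ has $D_p(a)>(1+\eta)w$. So for $\tau$ large enough, Lemma \ref{lem:mart}(ii) gives $\{V_T>v_0\}\subseteq\{N_1\le k\}$.

Let $\rho$ be the last $t\le T$ with $V_t\le v_0$. It is a stopping time because $V$ is predictable. On $\{\rho=T\}$ we have $\Psi(Z_\rho,V_\rho;v_0)\le\Psi(Z_T,V_T;V_T)$. On the complement we use $\Psi(Z_\rho,V_\rho;v_0)\le e^{-\lambda v_0}/2$. By \eqref{eq:ost} and Lemma \ref{lem:mart}(iii),
\[
\Phi(-d_0\sqrt{v_0})=\E\,\Psi(Z_\rho,V_\rho;v_0)\le\Phi(-d_0\sqrt{T-w})+\tfrac12e^{-\lambda v_0}\,\Q(N_1\le k).
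\]
We have $w\ge1$ by Lemma \ref{lem:pilot}, and $T^{-1/2}\le d_0\le1$ by \eqref{eq:d0}. Hence \eqref{eq:Psi} yields
\[
\Q(N_1\le k)\ge\frac{d_0}{\sqrt{2\pi T}}\int_0^{\eta w}e^{-\lambda t}\,dt\ge\frac{\eta}{\sqrt{2\pi e}\,T}\ge\frac\eta{5T}.
\]
Consequently there are a value $\mu$ of $U$ and a design $j$ such that the event
\[
\mathcal E:=\{N_1\le k\text{ and design } j\text{ is selected}\}
\]
has probability at least $\eta/(10T)$ when the designs are $\N(\mu,s^2)$ and $\N(\mu,\sigma_2^2)$.

Now replace design 1 by $\N(\mu\pm\delta,\sigma_1^2)$, choosing the sign so that $j$ is the worse design. The ratio of the new density to the old one at the point $\mu+x$ is
\[
\frac s{\sigma_1}\exp\left\{\frac{x^2}{2s^2}-\frac{(x\mp\delta)^2}{2\sigma_1^2}\right\}\ge\frac s{\sigma_1}\exp\left\{-\frac{\delta^2}{2(\sigma_1^2-s^2)}\right\}\ge\frac s{\sigma_1}e^{-\delta^2/\sigma_1^2}.
\]
The last expression is less than one, and on $\mathcal E$ the likelihood ratio has at most $k$ such factors. Since $\mathcal E$ now implies a false selection, \eqref{eq:poly} follows.
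\end{proof}

\subsection{Lower Bounds on the Overhead}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as1} and \ref{as2} hold, and consider a sequence of algorithms that satisfy \eqref{eq:H}.
\begin{enumerate}
\item[(i)] Always $w\ge1$. If $B\to\infty$, then $w\ge(1-o(1))B$.
\item[(ii)] For three-phase algorithms, $w\ge(1-o(1))\max\{A,B\}$.
\item[(iii)] For two-phase algorithms, $w\ge(1-o(1))\max\{\sqrt T,L\}/2$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) rest on the next lemma. It says that a deficit counts toward the overhead if the algorithm commits to it while the selection is still unclear. Put $H(x):=\int_0^xe^{\lambda t}\,dt$.

\begin{lemma}\label{lem:commit}
Let an algorithm satisfy \eqref{eq:H}, and let $\sigma_1+\sigma_2\le\tau=T$ and $\zeta>0$. Let $\rho$ be a stopping time, and let $\Delta\in[0,T/2]$ be $\F_\rho$-measurable. Suppose that on $\{\Delta>0\}$ we have $D\ge\Delta+1$, $V_\rho\le T/4$ and $|Z_\rho|\le\zeta$. Then
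\[
\E H(\Delta)\le cH(w)\quad\text{and}\quad\E\Delta\le cw,\qquad\text{where } c:=\frac{e^{2\zeta^2/T}}{\sqrt{1-w/T}}.
\]
\end{lemma}

A three-phase algorithm faces a dilemma. If its first phase suggests equal variances, then its second phase must take about $T/w$ replications of each design, or the final allocation will be too inaccurate. But the first phase has at most $w$ replications of each design, so it misjudges $\sigma_1/\sigma_2$ by a factor of $w$ with probability about $w^{-w}$. In that case about $T/w$ replications are lost. This forces $w^w\ge T^{1-o(1)}$. We prove (i) and (ii) here, and (iii) in Appendix \ref{appA}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(i) and (ii)]
If an asymptotic bound fails, then along a subsequence $w$ is at most $1-\theta$ times that bound, for some $\theta\in(0,1)$. Since $w$ may be increased, we assume equality.

\emph{Part (i).} The bound $w\ge1$ is in Lemma \ref{lem:pilot}. Suppose that $B\to\infty$ and $w=(1-\theta)B$. Apply Theorem \ref{thm:poly} with
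\[
\sigma_1=\sqrt{L/T},\qquad\sigma_2=1,\qquad\delta=4\sigma_1,\qquad\eta=\theta/3.
\]
Its conditions hold for large $T$. The resulting instance has $d\ge2\sqrt{L/T}\ge d_0$ by \eqref{eq:d0}, so its PFS is at most $e^{-L}$. Taking logarithms in \eqref{eq:poly} gives
\[
L\le\log\frac{10T}\eta+(1+\theta)w\left(\log\frac{\sqrt{LT}}{\eta w}+16\right).
\]
Here $\log T=\ell+\log L=o(L)$ because $B\to\infty$, and $\log(\sqrt{LT}/w)=\ell/2+O(\log\ell)$. Thus $L\le(1-\theta^2+o(1))L$, a contradiction.

\emph{Part (ii).} Since $A\to\infty$, part (i) covers subsequences with $B\ge A$. It remains to rule out $w=(1-\theta)A$. By Lemma \ref{lem:pilot}, $n_1,n_2\le w$. Let $m_1$ be the number of replications of design 1 in the first two phases together, and put $k:=T/w^{1+\theta}$ and $\tau:=T$. We claim that, for large $T$,
\begin{equation}\label{eq:claim}
\Q_{(1,1)}(m_1\ge k)\ge1/2.
\end{equation}

Suppose not. Let $\gamma:=1/(8\sqrt k)$ and $\sigma':=(e^\gamma,1)$. The optimal fraction for $\sigma'$ satisfies $p'\ge1/2+\gamma/5$. Put $a^*:=T(p'+1/2)/2$. One of the events
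\[
\{m_1<k,\ N_1\ge a^*\},\qquad\{m_1<k,\ N_1<a^*\}
\]
has $\Q_{(1,1)}$-probability at least $1/4$. Both events are determined by $U$, the seed, the replications of design 2 and the first $\lfloor k\rfloor$ replications of design 1. For these variables, the Kullback--Leibler divergence of $\Q_{(1,1)}$ from $\Q_{\sigma'}$ is at most $k\gamma^2=1/64$. By Pinsker's inequality, the total variation distance is less than $1/8$. So for one choice of $\sigma\in\{(1,1),\sigma'\}$, with $\Q_\sigma$-probability at least $1/8$,
\begin{equation}\label{eq:event}
m_1<k\qquad\text{and}\qquad D\ge\frac{(N_1-pT)^2}{T}\ge\frac{T\gamma^2}{100}=\frac{w^{1+\theta}}{6400}.
\end{equation}

Let $\rho$ be the end of phase 2, so that $N_1$ is $\F_\rho$-measurable. On $\{m_1<k\}$ we have $V_\rho\le m_1/p^2+1\le4k+1=o(T)$. Stop $Z$ at $\rho$ or at the last $t$ with $V_t\le4k+1$, whichever comes first. Chebyshev's inequality then gives
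\[
\Q_\sigma(m_1<k,\ |Z_\rho|>\sqrt T)\le(4k+1)/T=o(1).
\]
Apply Lemma \ref{lem:commit} with $\zeta=\sqrt T$, taking $\Delta=w^{1+\theta}/6400-1$ if \eqref{eq:event} holds and $|Z_\rho|\le\zeta$, and $\Delta=0$ otherwise. We obtain $w^{1+\theta}=O(w)$, which is impossible because $w\to\infty$. This proves \eqref{eq:claim}.

Now let $h:=4w^{1+\theta}$ and $\sigma:=(1,h)$, and let $\rho$ be the end of phase 1. The event $\{m_1\ge k\}$ belongs to $\F_\rho$. The $\N(U,h^2)$ density is everywhere at least $1/h$ times the $\N(U,1)$ density. Hence
\[
\Q_\sigma(m_1\ge k)\ge\tfrac12h^{-n_2}\ge\tfrac12h^{-w}=T^{-(1-\theta^2)+o(1)}.
\]
Since $pT\le k/4$, \eqref{eq:over} gives $D\ge k/2$ on this event. Moreover $Z_\rho$ is normal with variance $V_\rho\le2w$, so $\Q_\sigma(|Z_\rho|>\sqrt T)\le2e^{-T/(4w)}$. Lemma \ref{lem:commit} with $\Delta=(k/2-1)\one\{m_1\ge k,\ |Z_\rho|\le\sqrt T\}$ gives $T^{\theta^2-o(1)}=O(w)$, a contradiction.
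\end{proof}

\section{Attaining the Bounds with Few Phases}\label{sec4}
The lower bounds are matched by algorithms that are \emph{variance-driven} in the sense of \cite{wu}. Such algorithms allocate by the history of the sample variances only, and select the larger sample mean.

\subsection{The Algorithms}
For $r\ge1$ define the Helmert residuals $Y_{ir}:=\sqrt{r/(r+1)}\,(X_{i,r+1}-\bar X_{i,r})$. They are independent $\N(0,\sigma_i^2)$ variables, and $\sum_{r<n}Y_{ir}^2=(n-1)S_{i,n}^2$. Thus their squares can be read off the history of the sample variances.

An \emph{estimation phase of size $k$} takes $k$ further replications of each design, or $k+1$ if it is the first phase. It produces $k$ new residuals per design. If this is phase $j$, let $\hat\sigma_{ij}^2$ be the mean square of the new residuals of design $i$, and put
\[
\hat p_j:=\frac{\hat\sigma_{1j}}{\hat\sigma_{1j}+\hat\sigma_{2j}},\qquad\hat u_j:=T\hat p_j(1-\hat p_j).
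\]
The quantity $\hat u_j$ estimates $u:=Tpq$, which lies between one half of the smaller optimal sample size and that sample size itself.

\begin{algorithm}[htb]
\caption{Allocation in $M\in\{2,3,4\}$ phases}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $T$, $M$, $n$, and also $h$ if $M=3$.
\State Run an estimation phase of size $k_1=n$.
\If{$M=3$ and $\hat u_1>100n$}
\State Run an estimation phase of size $k_2=\lceil\max\{\sqrt{n\hat u_1},\ \hat u_1/h\}\rceil$.
\ElsIf{$M=4$ and $\hat u_1>100n$}
\State Run an estimation phase of size $k_2=\lceil\sqrt{n\hat u_1}\,\rceil$.
\State Run an estimation phase of size $k_3=\max\{n,\lfloor\hat u_2/8\rfloor\}$.
\EndIf
\State Let $m$ be the number of replications per design so far, and $\hat p$ the latest $\hat p_j$.
\State Let $a$ be the point of $[m,T-m]$ nearest to $T\hat p$.
\State {\bf Last phase:} Complete the allocation to $(N_1,T-N_1)$, where $N_1=\lceil a\rceil$ if $a\le T/2$ and $N_1=\lfloor a\rfloor$ otherwise.
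\State {\bf Output:} the design with the larger $\bar X_{i,N_i}$.
\end{algorithmic}
\end{algorithm}

For $M=2$, Algorithm \ref{alg} is essentially the two-stage rule of \cite{zhao}. Unlike the two-phase algorithm of \cite{wu}, it keeps the first-phase data. With the parameters used below, $m\le T/32+o(T)$, so the algorithm is well defined for large $T$.

\subsection{Overhead Analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as1} and \ref{as2} hold. Fix $\eta\in(0,1/20]$ and $K\ge1$. There is a constant $C_\eta$, depending only on $\eta$, such that for large $T$ and suitable inputs, Algorithm \ref{alg} has the following overhead at level $\eps$:
\begin{enumerate}
\item[(i)] $(1+11\eta)B+C_\eta$ if $M=4$;
\item[(ii)] $(1+11\eta+C_\eta/K)(A+B)+2K\min\{A,B\}$ if $M=3$;
\item[(iii)] $(1+o(1))(\sqrt T+L)/2$ if $M=2$.
\end{enumerate}
\end{theorem}

A bound on the expected deficit is not enough here, since a rare large deficit can dominate a small PFS. We use an exponential moment instead. For a random variable $X\ge0$ define
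\[
F(X):=\E\big[Xe^{\Lambda X/T}\big],\qquad\text{where }\Lambda:=\frac{L+1}{1-\sqrt{L/T}}.
\]
Note that $\Lambda\sim L+1$, so $L\le\Lambda\le2L$ for large $T$. Also, $F(\max_iX_i)\le\sum_iF(X_i)$.

\begin{lemma}\label{lem:crit}
Let $w\le\sqrt{LT}<T$. Suppose that for every $(\sigma_1,\sigma_2)$ there are a constant $w_0\ge0$ and a random variable $X\ge0$ such that the deficit of Algorithm \ref{alg} satisfies $D\le w_0+X$, and $w_0+F(X)\le w$. Then the algorithm has overhead $w$ at level $\eps$.
\end{lemma}

\begin{lemma}\label{lem:last}
If $T\ge6$ and $m\le T/2$, then $D\le3+\max\{D_p(T\hat p),\ m\one\{m>u\}\}$.
\end{lemma}

The two entries of the maximum represent an inaccurate final estimate and oversampling in the estimation phases. Both are controlled by
\[
y_j:=\log\frac{\hat\sigma_{1j}}{\hat\sigma_{2j}}-\log\frac{\sigma_1}{\sigma_2},\qquad\xi_j:=\cosh y_j-1.
\]
The next two lemmas concern a single estimation phase of size $k$. We drop its index and condition on the earlier phases.

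\begin{lemma}\label{lem:mom}
We have $D_p(T\hat p)=2u\xi/(1+2pq\xi)\le\min\{T,2u\xi\}$ and $e^{-|y|}\le\hat u/u\le e^{|y|}\le2(1+\xi)$. For real $\kappa\in(4,k]$,
\begin{gather*}
\E(1+\xi)^{k-\kappa}\le\frac k\kappa,\qquad\E\,\xi(1+\xi)^{k-\kappa}\le\frac{k}{2\kappa(\kappa-2)},\\
\E\,\xi^2(1+\xi)^{k-\kappa}\le\frac k{\kappa(\kappa-2)(\kappa-4)}.
\end{gather*}
\end{lemma}

From now on, $C$ denotes a constant that depends only on $\eta$ and may change from line to line. Thresholds for ``large $T$'' never depend on the instance. Define
\begin{equation}\label{eq:n0}
n_0:=\left\lceil(2+20\eta)\frac\Lambda\ell+\frac8\eta\right\rceil,\qquad R:=e^{(1/2-2\eta)\ell}.
\end{equation}
We call an estimation phase \emph{bad} if $e^{|y|}>R$.

\begin{lemma}\label{lem:phase}
For large $T$, the following hold whenever $k\ge n_0$.
\begin{enumerate}
\item[(i)] $\E e^{|y|}\le3$, and the phase is bad with probability at most $Ce^{-\Lambda}/T$.
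\item[(ii)] Let $0<b\le T$, and suppose that $b\le3\sqrt{LT}$ or $k\ge Le^{\eta\ell/2}$. If $0\le X\le\min\{T,b\xi\}$, then $\E[\xi^ie^{\Lambda X/T}]\le Ck^{-i}$ for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All three stated overheads are at most $\sqrt{LT}$ for large $T$, so Lemma \ref{lem:crit} is available.

\emph{Two phases.} Take $n=\lceil(\sqrt T+\Lambda)/2\rceil$ and $X:=D_p(T\hat p_1)$. Since $pq\le1/4$,
\[
\frac{\Lambda X}T\le\frac{\Lambda\xi_1}{2+\xi_1}\le\frac\Lambda2\log(1+\xi_1).
\]
Lemma \ref{lem:mom} with $\kappa=n-\Lambda/2\ge\sqrt T/2$ gives
\[
F(X)\le\frac{un}{\kappa(\kappa-2)}\le(1+o(1))\frac{4u}Tn.
\]
If $u\ge n+1$, Lemma \ref{lem:last} allows $w_0=3$, and $4u/T\le1$. Otherwise it allows $w_0=n+4$, and $4u/T=o(1)$. In both cases $w_0+F(X)\le(1+o(1))n$, which proves (iii).

\emph{Inputs for three and four phases.} For $M=4$ take $n=n_0$, so that $n\le(1+11\eta)B+C$ for large $T$. For $M=3$ take
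\begin{equation}\label{eq:n3}
h=\frac{A+B}K,\qquad n=\max\left\{n_0,\left\lceil\frac{\log T+\Lambda/(2h)}{(1-\eta)\log(h/4)}\right\rceil\right\}.
\end{equation}
Here $\log(h/4)\ge(1-o(1))\log\log T$ and $\Lambda/(2h)\le L/h\le KB\log T/(A+B)$. So for large $T$,
\[
n\le(1+11\eta)(A+B)+2K\min\{A,B\}.
\]
It therefore suffices to prove overhead $n+C$ for $M=4$ and $n+Ch$ for $M=3$. In both cases
\begin{equation}\label{eq:nsize}
n\ge L/\ell,\qquad n=o(\sqrt{LT}),\qquad n=o(Le^{2\eta\ell}),
\end{equation}
where the last relation uses $B=o(L)$ and $Le^{2\eta\ell}\ge T^{2\eta}$. Every estimation phase that is run has size at least $n\ge n_0$.

\emph{Splitting the deficit.} We claim that $D\le n+4+\max\{X_1,X_2,X_3,X_4\}$, where
\begin{align*}
X_1&:=\min\{T,2u\xi_1\}\one\{\hat u_1\le100n\},&X_2&:=\min\{T,160n\xi_1\},\\
X_3&:=\begin{cases}\min\{T,3u\xi_2\}\one\{\xi_2>1/4\},&M=4,\\ \frac T{2h}\one\{e^{|y_1|}>h/2\},&M=3,\end{cases}&X_4&:=\min\{T,2u\xi_{M-1}\}.
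\end{align*}
A variable that refers to a phase that is not run is set to zero.

If $\hat u_1\le100n$, then $m=n+1$, and the claim follows from Lemmas \ref{lem:last} and \ref{lem:mom}. Otherwise $D_p(T\hat p)\le X_4$, and we only need to bound $m$ when $m>u$. Since $\sqrt{n\hat u_1}>10n$, we have $m\le\max\{g,g'\}$, where $g:=4\sqrt{n\hat u_1}$, and $g':=\hat u_2/4$ for $M=4$ and $g':=2\hat u_1/h$ for $M=3$. Note that $e^{|y|}>2$ implies $\xi>1/4$ and $e^{|y|}\le10\xi$. There are three cases.
\begin{itemize}
\item If $u<m\le g$, then $g\le0.4\,\hat u_1$ gives $e^{|y_1|}>2$. Hence $m\le g^2/u\le16ne^{|y_1|}\le160n\xi_1$.
\item If $u<m\le g'$ and $M=4$, then $e^{|y_2|}>4$ and $m\le ue^{|y_2|}/4\le3u\xi_2$.
\item If $u<m\le g'$ and $M=3$, then $e^{|y_1|}>h/2$ and $m\le T/(2h)$.
\end{itemize}
This proves the claim.

\emph{Two observations.} First, each $X_i$ is at most $T$. By Lemma \ref{lem:phase}(i), outcomes with a bad phase therefore contribute at most $C$ to each $F(X_i)$.

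Second, suppose that $u>\sqrt{LT}$ and that phase $j$ is not bad. Then
\begin{equation}\label{eq:big}
\hat u_j\ge u/R\ge Le^{2\eta\ell}.
\end{equation}
Since $k_2\ge\sqrt{n\hat u_1}$, $n\ge L/\ell$ and $k_3\ge\hat u_2/16$, an estimation phase following phase $j$ has size at least $Le^{\eta\ell/2}$. So, whatever the value of $u$, Lemma \ref{lem:phase}(ii) applies with $b=3u$ to any estimation phase that follows a phase that is not bad.

\emph{Bounding the four terms.} If $u>\sqrt{LT}$, then by \eqref{eq:nsize} and \eqref{eq:big}, $X_1$ vanishes unless phase 1 is bad. If $u\le\sqrt{LT}$, we use $u\le\hat u_1e^{|y_1|}$ to get $X_1\le400n\xi_1(1+\xi_1)$, and apply Lemma \ref{lem:phase}(ii) with $b=2u$. Either way $F(X_1)\le C$. The same lemma with $b=160n$ gives $F(X_2)\le C$.

Let $M=4$. Then $X_3\le12u\xi_2^2$. Given a first phase that is not bad, the conditional expectation of $X_3e^{\Lambda X_3/T}$ is at most $Cu/k_2^2\le Cu/\hat u_1\le Ce^{|y_1|}$. Given a second phase that is not bad, that of $X_4e^{\Lambda X_4/T}$ is at most $Cu/k_3\le Ce^{|y_2|}$. Hence $F(X_3)+F(X_4)\le C$.

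Let $M=3$. Markov's inequality, Lemma \ref{lem:mom} with $\kappa=\eta n$, and \eqref{eq:n3} give
\[
F(X_3)\le Te^{\Lambda/(2h)}\,\PP(1+\xi_1>h/4)\le Te^{\Lambda/(2h)}\,\eta^{-1}(h/4)^{-(1-\eta)n}\le\eta^{-1}.
\]
Given a first phase that is not bad, the conditional expectation of $X_4e^{\Lambda X_4/T}$ is at most $Cu/k_2\le Che^{|y_1|}$. Hence $F(X_4)\le Ch$.

Lemma \ref{lem:crit} with $w_0=n+4$ now proves (i) and (ii).
\end{proof}

The threshold $u=\sqrt{LT}$ in this proof corresponds to the ratio $\sigma_1/\sigma_2=\sqrt{L/T}$ used for Theorem \ref{thm:lower}(i). At that ratio, making one replication of design 1 look nearly deterministic costs a factor of about $e^{-\ell/2}$ in probability. It takes $2L/\ell$ replications to push the total below $e^{-L}$, which explains the constant in $B$.

\section{Characterizing the Optimal Overhead}\label{sec5}
With one phase, $W_1=\lceil T/2\rceil$ for $T\ge2$ and $\eps\le1/10$. Indeed, Lemma \ref{lem:pilot} gives the lower bound, and equal allocation has $J_p\ge\lfloor T/2\rfloor$ for every $p$. The remaining cases are as follows.

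\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $A$ and $B$ be given by \eqref{eq:AB}.
\begin{enumerate}
\item[(i)] For $4\le M\le\infty$, $W_M\asymp\max\{1,B\}$. If $B\to\infty$, then $W_M\sim B$.
\item[(ii)] $W_3\asymp\max\{A,B\}$. If $B/A$ tends to $0$ or $\infty$, then $W_3\sim\max\{A,B\}$.
\item[(iii)] $W_2\asymp\max\{\sqrt T,L\}$. If $L/\sqrt T$ tends to $0$ or $\infty$, then $W_2\sim\max\{\sqrt T,L\}/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. For the orders of magnitude, use Theorem \ref{thm:upper} with $\eta=1/20$ and $K=1$. For the constants, let $T\to\infty$, then $K\to\infty$, and then $\eta\to0$.
\end{proof}

The quantity $B$ is bounded exactly when $L=O(\log T)$. So, under Assumption \ref{as2}, the bound in \cite[Proposition 4.1]{wu} can be matched up to a bounded number of replications if and only if $\eps\ge T^{-O(1)}$ and at least four phases are allowed. We record two further consequences.

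\begin{corollary}\label{cor:budget}
Let Assumption \ref{as1} hold, and let $\Phi(-z_\eps)=\eps$. Suppose that $d_*\to0$ and $\log(1/\eps)/\log(1/d_*)\to\infty$. The smallest budget with which some algorithm has $\PFS\le\eps$ on all instances with $d\ge d_*$ is
\[
\frac{z_\eps^2}{d_*^2}+(1+o(1))\frac{\log(1/\eps)}{\log(1/d_*)}.
\]
\end{corollary}

\begin{proof}
Put $T_0:=z_\eps^2/d_*^2$ and $B':=L/\log(1/d_*)=o(T_0)$. If $T\sim T_0$, then $L/T\sim d_*^2/2$, so Assumption \ref{as2} holds and $B\sim B'\to\infty$. Fix $\theta\in(0,1)$. For $T=\lceil T_0+(1+\theta)B'\rceil$, Theorem \ref{thm:main}(i) eventually gives overhead $T-T_0$, which is enough. For $T=\lfloor T_0+(1-\theta)B'\rfloor$, the requirement is \eqref{eq:H} with $w=T-T_0$, and Theorem \ref{thm:lower}(i) rules it out. Smaller budgets also fail, since extra replications can be ignored.
\end{proof}

\begin{corollary}\label{cor:LD}
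Let Assumption \ref{as1} hold. Let $\alpha_M(r)$ be either the upper or the lower limit of $W_M(T,e^{-rT})/T$ as $T\to\infty$. Then, as $r\downarrow0$,
\[
\alpha_2(r)\sim\frac r2,\qquad\alpha_M(r)\sim\frac{2r}{\log(1/r)}\quad\text{for }3\le M\le\infty.
\]
\end{corollary}

\begin{proof}
Given $r_j\downarrow0$, choose $T_j\ge r_j^{-3}$ such that $W_M(T_j,e^{-r_jT_j})/T_j$ is within $r_j^2$ of $\alpha_M(r_j)$. Along this sequence $T^{2/3}\le L=o(T)$, and Theorem \ref{thm:main} applies.
\end{proof}

Corollary \ref{cor:LD} puts the modification $N_0=\lfloor\alpha_0T\rfloor$ of \cite{wu} in context. That modification has overhead at least $\lfloor\alpha_0T\rfloor$ by Lemma \ref{lem:pilot}. At an exponentially small level $\eps$, no algorithm avoids a linear overhead, and the corollary gives the necessary fraction when the rate $r$ is small. At every level $\eps=e^{-o(T)}$, a sublinear overhead is possible.

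\section{Conclusion and Future Work}\label{sec6}
For two normal designs, the polynomial rate that Wu and Zhou found for OCBA is shared, in the worst case, by every algorithm that stays within a bounded number of replications of the optimal static allocation. We have determined the order of the least overhead for every number of phases and every level $\eps\le0.1$ with $\log(1/\eps)=o(T)$. We have also found its leading constant when it diverges, outside two crossover ranges. Several questions remain.
\begin{enumerate}
\item {\bf The remaining constants.} We have only the order of $W_2$ when $L$ is comparable to $\sqrt T$, of $W_3$ when $A$ is comparable to $B$, and of $W_M$ for $M\ge4$ when $B$ is bounded. The additive constants in Section \ref{sec4} were chosen to simplify the proofs and are not practical recommendations.
\item {\bf OCBA itself.} We have not shown that OCBA with $N_0$ close to $B$ attains the optimal overhead on two designs.
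\item {\bf More designs.} With three or more designs, the optimal static rate cannot be attained on all instances even when the variances are known \cite{goldberger}. An additive theory would need a different benchmark.
\end{enumerate}

\appendix
\section{Proofs for the Lower Bounds}\label{appA}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
For real $x$, let $\Q^x$ be the law of the experiment when $\mu_1=U+x\sigma_1$ and $\mu_2=U-x\sigma_2$. Then $\Q^0=\Q_\sigma$, and for $x\neq0$ the law $\Q^x$ is a mixture of instances with $d=|x|$.

Fix the sequence of designs sampled in the first $t$ steps. Let $\mathbf o$ list the observations, each divided by its standard deviation. Let $\mathbf e$ have entries $+1$ for design 1 and $-1$ for design 2, and let $\mathbf f$ have entries $1/\sigma_i$ for design $i$. For a fixed sequence, $\mathbf o$ has the $\N(x\mathbf e,\Sigma)$ density under $\Q^x$, where $\Sigma=I+\tau^2\mathbf f\mathbf f^\top$. Adaptive sampling multiplies this density by a factor that does not depend on $x$. So the likelihood ratio of $\Q^x$ to $\Q^0$ on $\F_t$ is $\exp(xZ_t-x^2V_t/2)$, where
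\[
Z_t:=\mathbf e^\top\Sigma^{-1}\mathbf o,\qquad V_t:=\mathbf e^\top\Sigma^{-1}\mathbf e=t-\frac{(\mathbf e^\top\mathbf f)^2}{|\mathbf f|^2+\tau^{-2}}.
\]
The process $V$ is predictable, and the likelihood ratio is a $\Q^0$-martingale for every $x$. Thus $\E[e^{x(Z_t-Z_{t-1})}\mid\F_{t-1}]=e^{x^2(V_t-V_{t-1})/2}$. This gives $V_t\ge V_{t-1}$ and (i).

Expanding the square shows that $t-(\mathbf e^\top\mathbf f)^2/|\mathbf f|^2=J_p(a,b)$. Moreover $(\mathbf e^\top\mathbf f)^2\le t|\mathbf f|^2$ and $|\mathbf f|^2\ge t/(\sigma_1+\sigma_2)^2$. Hence
\[
V_t-J_p(a,b)=\frac{(\mathbf e^\top\mathbf f)^2}{|\mathbf f|^2}\cdot\frac{\tau^{-2}}{|\mathbf f|^2+\tau^{-2}}\le\frac{(\sigma_1+\sigma_2)^2}{\tau^2},
\]
which gives (ii).

Finally, the selection is a test between $\Q^{d_0}$ and $\Q^{-d_0}$, and both of its error probabilities are at most $\eps$ by \eqref{eq:H}. Their average is at least half the $\Q^0$-expectation of the smaller of the two likelihood ratios. This is $\frac12\E\exp(-d_0|Z_T|-\lambda V_T)$, and (iii) follows.
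\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Suppose that $N_1\ge n$ always, where $n\ge0$, and put $n':=\max\{n,1\}$. Either $N_1=0$ and $J_p(N_1,N_2)=0$, or $J_p(N_1,N_2)\le N_2/q^2\le(T-n')/q^2$. Hence
\[
V_T\le v:=(T-n')/q^2+(\sigma_1+\sigma_2)^2/\tau^2.
\]
By \eqref{eq:Psi}, \eqref{eq:ost} and Lemma \ref{lem:mart}(iii), $\Phi(-d_0\sqrt v)=\E\,\Psi(Z_T,V_T;v)\le\eps$. So $v\ge T-w$. Letting $\tau\to\infty$ and $\sigma_1\to0$ gives $w\ge n'$. Design 2 is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:commit}]
Lemma \ref{lem:mart}(ii) gives $V_T\le\min\{T,T-D+1\}\le T-\Delta$. By Lemma \ref{lem:mart}(iii), the monotonicity of $\Psi$ and \eqref{eq:ost},
\[
\Phi(-d_0\sqrt{T-w})\ge\E\,\Psi(Z_T,V_T;T-\Delta)=\E\,\Psi(Z_\rho,V_\rho;T-\Delta).
\]
Subtract $\Phi(-d_0\sqrt T)=\E\,\Psi(Z_\rho,V_\rho;T)$ and use \eqref{eq:Psi} on both sides. This gives
\[
\int_0^we^{\lambda t}\phi_{T-t}(0)\,dt\ge\E\int_0^\Delta e^{\lambda t}\phi_{T-t-V_\rho}(Z_\rho)\,dt.
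\]
The density on the left is at most $(2\pi(T-w))^{-1/2}$. On the right, $T-t-V_\rho\in[T/4,T]$, so the density is at least $(2\pi T)^{-1/2}e^{-2\zeta^2/T}$. Therefore $\E H(\Delta)\le cH(w)$. The function $H$ is increasing and convex with $H(0)=0$, and $c\ge1$. Hence $H(\E\Delta)\le cH(w)\le H(cw)$, so $\E\Delta\le cw$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
Let $\tau=T$, and let $\rho$ be the end of phase 1. Then $N_1$ is $\F_\rho$-measurable. By Lemma \ref{lem:pilot}, $n_1,n_2\le w$, so $Z_\rho$ is normal with variance at most $2w$. We use the standard deviations $\sigma(\gamma):=(e^\gamma,e^{-\gamma})$, for which $p=p(\gamma)=(1+\tanh\gamma)/2$.

\emph{The bound $\sqrt T/2$.} Suppose that $w=(1-\theta)\sqrt T/2$ along a subsequence. Fix $K>0$, and apply Lemma \ref{lem:commit} with $\zeta=T^{1/3}$ and
\[
\Delta=\min\{(D-1)_+,K\sqrt T\}\,\one\{|Z_\rho|\le\zeta\}.
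\]
Since $\Q_\sigma(|Z_\rho|>\zeta)\le2w/\zeta^2=o(1)$, we get, uniformly in $|\gamma|\le1$,
\begin{equation}\label{eq:trunc}
\E\min\{D/\sqrt T,K\}\le(1-\theta)/2+o(1).
\end{equation}

We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdv} in the following form. Consider $n$ i.i.d.\ observations from a model that is differentiable in quadratic mean at $\gamma=0$, with Fisher information $I_0>0$. Let $\psi$ be differentiable at $0$, and let $g(x)$ be a nonnegative, continuous, nondecreasing function of $|x|$. Then any estimators $\hat\psi_n$ satisfy
\[
\sup_{S\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{x\in S}\ \E_{\gamma=x/\sqrt n}\,g\big(\sqrt n(\hat\psi_n-\psi(\gamma))\big)\ge\E\,g\big(\psi'(0)G/\sqrt{I_0}\big).
\]
Randomized estimators are covered by adjoining an independent uniform variable to each observation.

Take $n=\lfloor w\rfloor$ pairs from $\N(0,e^{2\gamma})\otimes\N(0,e^{-2\gamma})$, and let $\psi=p$. Then $I_0=4$ and $\psi'(0)=1/2$. Draw $U$, add it to the observations, feed them to phase 1 of the algorithm, and report $\hat\psi_n:=N_1/T$. This estimator has the law of $N_1/T$ under $\Q_{\sigma(\gamma)}$. For $\gamma=x/\sqrt n$, \eqref{eq:D} gives
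\[
\frac D{\sqrt T}\ge\frac{\sqrt T(\hat\psi_n-p)^2}{\max\{p,q\}^2}=\left(\frac8{1-\theta}+o(1)\right)n(\hat\psi_n-p)^2.
\]
Together with \eqref{eq:trunc}, the theorem yields $\E\min\{G^2/(2(1-\theta)),K\}\le(1-\theta)/2$. This is false for large $K$.

\emph{The bound $L/2$.} We may assume that $L\ge\sqrt T$. Suppose that $w=(1-\theta)L/2$. Then $\lambda T\sim L$. By symmetry we may assume that $\mathcal E:=\{N_1\le T/2\}$ has $\Q_{(1,1)}$-probability at least $1/2$. Fix $\gamma\in(0,1)$ and put $\sigma=\sigma(\gamma)$.

Consider the log-likelihood ratio of $\Q_{(1,1)}$ to $\Q_\sigma$ for $U$, the seed and the first-phase data. Under $\Q_{(1,1)}$ it is a sum of at most $2w$ independent terms of bounded variance, and its mean is
\[
n_1\left(\gamma+\frac{e^{-2\gamma}-1}2\right)+n_2\left(-\gamma+\frac{e^{2\gamma}-1}2\right)\le2w\sinh^2\gamma.
\]
By Chebyshev's inequality it is at most $2w\sinh^2\gamma+L^{2/3}$ with probability $1-o(1)$. Therefore
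\begin{equation}\label{eq:low2}
\Q_\sigma(\mathcal E)\ge\exp\{-(1-\theta)L\sinh^2\gamma-o(L)\}.
\end{equation}

On $\mathcal E$ we have $D\ge D_p(T/2)=c_\gamma T$, where $c_\gamma:=\tanh^2\gamma/(1+\tanh^2\gamma)<1/2$. Apply Lemma \ref{lem:commit} with $\zeta=2L$ and $\Delta=(c_\gamma T-1)\one\{\mathcal E,\ |Z_\rho|\le\zeta\}$. Since $L=o(T)$, we have $cH(w)\le e^{o(L)}$, whereas $H(c_\gamma T-1)\ge e^{(c_\gamma-o(1))L}$. Also $\Q_\sigma(|Z_\rho|>2L)\le2e^{-2L}$. It follows that $\Q_\sigma(\mathcal E)\le e^{-(c_\gamma-o(1))L}$.

Comparing with \eqref{eq:low2} gives $c_\gamma\le(1-\theta)\sinh^2\gamma$. This fails for small $\gamma$, because $c_\gamma\sim\gamma^2\sim\sinh^2\gamma$ as $\gamma\to0$.
\end{proof}

\section{Proofs for the Overhead Analysis}\label{appB}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
The event $\{N_1=a\}$ is determined by the residuals $Y_{1r}$ with $r<a$ and $Y_{2r}$ with $r<T-a$. These are independent of $(\bar X_{1,a},\bar X_{2,T-a})$. As in \cite[Corollary 4.1]{wu}, it follows that
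\[
\PFS=\E f(D),\qquad f(t):=\Phi(-d\sqrt{T-t}),
\]
and the law of $D$ does not depend on the means. In particular, the PFS decreases in $d$. It thus suffices to prove $\E f(D)\le f(w)$ when $f(w)\ge\eps$. In that case $d^2/2\le L/(T-w)$.

Put $b:=T-w_0$. For $0\le t<b$,
\[
f'(w_0+t)=f'(w_0)\,e^{d^2t/2}(1-t/b)^{-1/2}\ge f'(w_0)>0.
\]
For $0\le x\le b$,
\[
\int_0^x(1-t/b)^{-1/2}\,dt=\frac{2x}{1+\sqrt{1-x/b}}\le x(1+x/b)\le xe^{x/b}.
\]
Moreover $d^2/2+1/b\le(L+1)/(T-w)\le\Lambda/T$. Hence $f(w_0+x)\le f(w_0)+f'(w_0)\,xe^{\Lambda x/T}$. Taking $x=(D-w_0)_+\le X$ gives
\[
\E f(D)\le f(w_0)+f'(w_0)F(X)\le f(w_0)+f'(w_0)(w-w_0)\le f(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:last}]
Write $J=J_p(x,T-x)$. Since $J\le T$ and $Jq^2\le T-x$, for $x\le T/2+1$ we have
\[
D_p'(x)\le\frac{J^2q^2}{(T-x)^2}\le\frac T{T-x}\le3.
\]
By this bound and its mirror image, rounding gives $D\le D_p(a)+3$. If $a=T\hat p$, we are done. Otherwise, by symmetry, suppose that $T\hat p<m=a$. If $m\le pT$, then $D_p(m)\le D_p(T\hat p)$, because $D_p$ decreases on $[0,pT]$. If $m>pT$, then $m>u$, and $D_p(m)\le m$ by \eqref{eq:over}.
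\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
We have $\hat p=pe^y/(pe^y+q)$. Thus
\[
\frac{p^2}{\hat p}+\frac{q^2}{1-\hat p}=(pe^y+q)(pe^{-y}+q)=1+2pq\xi,
\]
which gives the formula for $D_p(T\hat p)$. Next, $\hat u/u=(pe^{y/2}+qe^{-y/2})^{-2}$ lies between $e^{-|y|}$ and $e^{|y|}$, and $e^{|y|}\le2\cosh y$.

The variable $e^{2y}$ is a ratio of two independent $\chi^2_k$ variables. So $y$ has density $\cosh^{-k}(y)/c_k$, where $c_k:=\int_{\mathbb R}\cosh^{-k}(t)\,dt$; this is a form of \cite[Lemma 4.3]{wu}. Multiplying this density by $(1+\xi)^{k-\kappa}$ gives $c_\kappa/c_k$ times the density with parameter $\kappa$. By convexity of $\log\cosh$, we have $\cosh^\kappa(kt/\kappa)\ge\cosh^k(t)$. A change of variable then gives $c_\kappa\le(k/\kappa)c_k$.

Under the density with parameter $\kappa$, the variable $\sqrt\kappa\sinh y$ has Student's distribution with $\kappa$ degrees of freedom. Hence $\sinh^2y$ has mean $1/(\kappa-2)$ and second moment $3/((\kappa-2)(\kappa-4))$. The three bounds follow from $\xi\le\frac12\sinh^2y$.
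\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phase}]
For $\eta\le1/20$ we have $(2+20\eta)(1/2-3\eta)\ge1+\eta$. So \eqref{eq:n0} gives
\begin{equation}\label{eq:enough}
(1/2-3\eta)k\ell\ge(1+\eta)\Lambda+\ell\qquad\text{and}\qquad\eta k\ge8.
\end{equation}

(i) Lemma \ref{lem:mom} with $\kappa=k$ gives $\E e^{|y|}\le2+2\E\xi\le3$. For large $T$ we have $(1-\eta)\log(R/2)\ge(1/2-3\eta)\ell$. By Markov's inequality, Lemma \ref{lem:mom} with $\kappa=\eta k$, and \eqref{eq:enough},
\[
\PP(e^{|y|}>R)\le\eta^{-1}(R/2)^{-(1-\eta)k}\le\eta^{-1}e^{-\Lambda}\,\frac{Le^{-\eta L}}T\le\frac{e^{-\Lambda}}{\eta^2T}.
\]

(ii) We first check that $\Lambda\le(1-\eta)k\log(1+T/b)$ for large $T$. If $b\le3\sqrt{LT}$, then $\log(1+T/b)\ge\ell/2-\log3$, and \eqref{eq:enough} applies. If $k\ge Le^{\eta\ell/2}$, we use $\log(1+T/b)\ge\log2$ and $\Lambda\le2L$. By concavity of the logarithm,
\[
\frac{\Lambda X}T\le(1-\eta)k\,\min\{1,b\xi/T\}\log(1+T/b)\le(1-\eta)k\log(1+\xi).
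\]
Lemma \ref{lem:mom} with $\kappa=\eta k\ge8$ completes the proof.
\end{proof}

\end{document}
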